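# A Reverse-Gold Theorem Without Orbit Purity: The Optimal Sample Cost of Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reverse-Gold theorem of Sengupta (2026) concerns a learner that sees only positive strings and must rank each above its out-of-language perturbations. Its error bound contains an approximation gap that in-language perturbations, or *collisions*, can make vacuous. Its sample complexity is quadratic in both the orbit size $M$ and $1/\varepsilon$. We show that collisions need not leave any residual error. Under saturated realizability, with capacity $\kappa$, score bound $B$ and at most $K$ collisions per orbit, the minimax sample complexity of misranking probability $\varepsilon$ at constant confidence is
$$\Theta\!\left(\frac{\kappa}{B^2\varepsilon}\Big(1+K\log\frac{K+1}{\varepsilon}\Big)\right).$$
The upper bound does not depend on $M$. We also prove an agnostic theorem whose approximation term never exceeds the original one and vanishes under saturated realizability, collisions included. Both learners leave the hypothesis class, and we show that this is necessary.

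## 1 Introduction

Gold (1967) showed that positive presentations do not suffice to identify the languages of a superfinite class. Sengupta (2026) obtained a positive result for a weaker goal. His learner has an operator $R$ that perturbs strings, and trains a scorer by InfoNCE to prefer each observed string $x$ to its orbit $R(x)$. It succeeds on $x$ if it ranks $x$ strictly above every out-of-language member of the orbit. His main theorem bounds the misranking probability by $a_{\mathcal H}/\Delta+\varepsilon$ from
$$n=O\!\left(\frac{(M+1)^2\max\{1,\,2B+\log(M+1)\}^2\,(\kappa+\log(2/\delta))}{\Delta^2\varepsilon^2}\right)\tag{1}$$
samples, provided $B>\frac12\log M$. Here $a_{\mathcal H}$ is an approximation gap and $\Delta$ is a loss margin.

The gap is shown to vanish under saturated realizability together with *orbit purity*, meaning that no perturbation of a positive is grammatical. Natural operators are rarely pure. For single-symbol substitution, the bound can be vacuous even on a strictly local language. Section 8.3 of that paper asks whether the factor $M+1$ can be reduced, whether the rate can be $\varepsilon^{-1}$, and whether the collision term can be removed.

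For pure operators, existing methods address the first two questions (Lei et al., 2023; Montasser, 2026; Hanneke and Shaeiri, 2026). They do not address the third, because with collisions the learner cannot observe its own misranking error. We obtain all three improvements together by changing the learner.

**Contributions.**

1. We replace $a_{\mathcal H}/\Delta$ by a gap that is never larger and that vanishes under saturated realizability alone (Theorem 6, Proposition 11). The original error bound is recovered with polylogarithmic dependence on $M$.
2. Under saturated realizability we prove the upper bound displayed in the abstract, with high probability and with no condition relating $B$ to $M$ (Theorem 7).
3. We prove a matching lower bound, including the logarithm (Theorem 15). Allowing one collision per orbit already changes the rate from $\varepsilon^{-1}$ to $\varepsilon^{-1}\log(1/\varepsilon)$.
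4. We show that no learner confined to the hypothesis class can remove the collision term, and that saturation cannot be weakened to ordinary realizability (Proposition 16).

**Scope.** The results concern sample complexity, and we make no claim of computational efficiency. The case $K=0$ of Theorem 7 follows from the bagging method of Montasser and of Hanneke and Shaeiri. Its new content is the case $K\ge1$.

## 2 Formal Setup

We use the model of Sengupta (2026). Let $\Sigma$ be a finite alphabet and $L\subseteq\Sigma^*$. The learner receives i.i.d. samples from a distribution $p_d$ with $\operatorname{supp}p_d\subseteq L$. Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Orbits and misranking).** A known operator $R$ assigns a finite orbit $R(x)\subseteq\Sigma^*$ to each string. Put
$$R^-(x)=R(x)\setminus L,\qquad m^+(x)=|R(x)\cap L|,\qquad M=\sup_{x\in\operatorname{supp}p_d}|R(x)|<\infty .$$
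The misranking probability of $s:\Sigma^*\to\mathbb R$ is
$$\operatorname{mis}(s)=\Pr_{x\sim p_d}\big[\exists z\in R^-(x):\ s(z)\ge s(x)\big].$$

The original model also requires $R$ to be local, independent of the target, and compatible with concatenation. Our upper bounds hold for any known $R$. Our lower bounds use single-symbol substitutions, which have all three properties.

**Definition 2 (Capacity).** A known class $\mathcal H$ of scorers $\Sigma^*\to[-B,B]$ has capacity $\kappa$ if
$$\mathbb E_\sigma\sup_{g\in\mathcal H}\sum_{i=1}^r\sigma_i\,g(z_i)\le\sqrt{\kappa r}\tag{2}$$
for every $r$ and all $z_1,\dots,z_r$ in the support or its orbits. Here the $\sigma_i$ are independent uniform signs. The convex hull $\operatorname{conv}\mathcal H$ has the same capacity and score bound.

**Definition 3 (Saturated realizability).** The problem is saturatedly realizable if some $g^\star\in\mathcal H$ has $g^\star(x)=B$ and $g^\star(z)=-B$ for all $x\in\operatorname{supp}p_d$ and $z\in R^-(x)$. Collisions outside the support may receive any score.

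**Definition 4 (InfoNCE gap).** The InfoNCE loss and its floor are
$$\ell(g;x)=\log\Big(1+\sum_{z\in R(x)}e^{g(z)-g(x)}\Big),\qquad \ell_0(x)=\log\big(1+|R(x)|e^{-2B}\big).$$
Set $a_{\mathcal H}=\inf_{g\in\mathcal H}\mathbb E[\ell(g;x)-\ell_0(x)]$ and $\Delta=\log2-\log(1+Me^{-2B})$.

Our replacement for this gap uses the weights
$$c_j=\frac1{\log_2(2j)}-\frac1{\log_2(2j+2)},\qquad j\ge1 .$$
They satisfy $c_1=\frac12$ and sum to $1$. By the mean value theorem they decrease, and $c_j\ge1/\big((j+1)\log_2^2(2j+2)\big)$.

**Definition 5 (Ordered gap).** A *list* at $x$ is a possibly empty sequence $\mathbf z=(z_1,\dots,z_r)$ of distinct elements of $R(x)$. For $\gamma>0$ define
$$\Gamma_{\mathbf z}(g;x)=\sum_{j\le r}c_j\big(g(x)-g(z_j)\big),\qquad
\Lambda_\gamma(g;x)=\max_{\mathbf z}\Big\{\mathbf 1[\mathbf z\text{ meets }R^-(x)]-\frac{\Gamma_{\mathbf z}(g;x)}{\gamma}\Big\}.$$
The ordered gap is $b_{\mathcal H}(\gamma)=\inf_{g\in\mathcal H}\mathbb E\,\Lambda_\gamma(g;x)\ge0$.

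A collision that ties with $x$ contributes zero to $\Gamma_{\mathbf z}$. The same collision forces the InfoNCE loss to be at least $\log2$.

## 3 Main Results

**Theorem 6 (Reverse-Gold, agnostic form).** There is a learner, using only $R$, $\mathcal H$, $B$ and $n\ge2$ positives, whose output $\hat s\in\operatorname{conv}\mathcal H$ has the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\operatorname{mis}(\hat s)\le\inf_{\gamma>0}\Big\{b_{\mathcal H}(\gamma)+\frac{\zeta}{\gamma}\Big\},\qquad
\zeta=C\,(\log n)^{5/2}\log\big(n(M+1)\big)\sqrt{\frac{\kappa+B^2\log(2/\delta)}{n}} .$$
On the same event:

1. If $\Delta>0$, then $\operatorname{mis}(\hat s)\le(a_{\mathcal H}+\zeta)/\Delta$.
2. Under saturated realizability, for every integer $K\ge0$,
$$\operatorname{mis}(\hat s)\le\Pr[m^+(x)>K]+\frac{\zeta}{2Bc_{K+1}} .$$

**Theorem 7 (Reverse-Gold, optimal form).** Suppose the problem is saturatedly realizable and $m^+(x)\le K$ on the support. For all $\varepsilon,\delta\in(0,1)$, a randomized learner that knows $K$ and $\kappa$ outputs a bounded scorer $\hat s$ with $\operatorname{mis}(\hat s)\le\varepsilon$, with probability at least $1-\delta$, from
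$$n=O\!\left(\frac{\kappa/B^2+\log(2/\delta)}{\varepsilon}\Big(1+K\log\frac{K+1}{\varepsilon}\Big)\right)$$
positives.

**Remark 8 (Comparison with the original bound).** Part 1 of Theorem 6 gives error $a_{\mathcal H}/\Delta+\varepsilon$ from $\tilde O\big((\kappa+B^2\log(2/\delta))/(\Delta^2\varepsilon^2)\big)$ samples. This removes the factor $(M+1)^2$ from (1), at the price of logarithms, including logarithms of $1/\varepsilon$. Part 2 shows that the same learner is consistent without purity and without knowing $K$. In both theorems $K=M$ is allowed, so collisions may be arbitrary.

We prove the two theorems in turn. Lemmas 9 and 14 carry the main ideas and are proved here. The remaining lemmas adapt known techniques, and their proofs are in Appendix A.

### 3.1 The agnostic bound

The learner uses an ordered weighted hinge loss, a type introduced by Usunier et al. (2009):
$$\phi(s;x)=\max_{\mathbf z}\sum_{j}c_j\big(1+s(z_j)-s(x)\big),\qquad F(s)=\mathbb E\,\phi(s;x).$$
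This loss is convex and nonnegative, satisfies $\phi(0;x)\le1$, and does not involve $L$. Collisions may keep its value large. We therefore bound misranking by how much the loss can be *decreased* by a small step.

**Lemma 9 (First-order calibration).** Let $\tau=1/(4B)$. For every bounded $s$, every $g\in\mathcal H$ and every $\gamma>0$,
$$\operatorname{mis}(s)\le\mathbb E\,\Lambda_\gamma(g;x)+\frac{F(s)-F(s+\tau g)}{\tau\gamma}.$$

*Proof.* Fix $x$, and let $\mathbf z$ attain the maximum in $\phi(s+\tau g;x)$. Using the same list in $\phi(s;x)$ gives
$$\phi(s;x)-\phi(s+\tau g;x)\ge\tau\,\Gamma_{\mathbf z}(g;x).$$
Suppose $s(z)\ge s(x)$ for some $z\in R^-(x)$. Then
$$1+(s+\tau g)(z)-(s+\tau g)(x)\ge1-2B\tau>0 .$$
So $z$ occurs in $\mathbf z$, since otherwise appending it would increase the sum. Hence
$$\mathbf 1[s\text{ misranks }x]\le\mathbf 1[\mathbf z\text{ meets }R^-(x)]\le\Lambda_\gamma(g;x)+\Gamma_{\mathbf z}(g;x)/\gamma .$$
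Combine the first and last displays and take expectations. ∎

To make the last term of Lemma 9 small, set $J=\lceil\log_2n\rceil$ and take $J$ disjoint blocks of $\lfloor n/J\rfloor$ samples. Put $\tau_j=2^{J-j}\tau$ and $s_0=0$. For $j=1,\dots,J$, choose $f_j\in\operatorname{conv}\mathcal H$ that minimizes the average of $\phi(s_{j-1}+\tau_jf;\cdot)$ on block $j$ to within $\tau_jB/n$. Then set $s_j=s_{j-1}+\tau_jf_j$.

**Lemma 10 (Approximate stationarity).** With probability at least $1-\delta$, every $g\in\mathcal H$ satisfies $F(s_J)-F(s_J+\tau g)\le\tau\zeta$.

*Proof of Theorem 6.* Output $\hat s=s_J/\sum_{j=1}^J\tau_j$. This scorer lies in $\operatorname{conv}\mathcal H$ and ranks strings as $s_J$ does. Apply Lemmas 9 and 10, and take the infimum over $g$ and $\gamma$. Parts 1 and 2 follow from the next proposition. ∎

**Proposition 11 (Bounds on the ordered gap).**

1. If $\Delta>0$, then $b_{\mathcal H}(\Delta)\le a_{\mathcal H}/\Delta$.
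2. Under saturated realizability, $b_{\mathcal H}(2Bc_{K+1})\le\Pr[m^+(x)>K]$.

*Proof.* For part 1, fix $g\in\mathcal H$, a support point $x$ and a nonempty list $\mathbf z$. Put probability $c_j$ on the term of $\ell(g;x)$ indexed by $z_j$, and the remaining probability on the term $1$. Since $c_1=\frac12$, none of these probabilities exceeds $\frac12$, so their entropy is at least $\log2$. Jensen's inequality in the form $\log\sum_ie^{u_i}\ge\sum_ip_i(u_i-\log p_i)$ gives
$$\ell(g;x)\ge\log2-\Gamma_{\mathbf z}(g;x).$$
Therefore
$$1-\frac{\Gamma_{\mathbf z}(g;x)}{\Delta}\le\frac{\ell(g;x)-\log(1+Me^{-2B})}{\Delta}\le\frac{\ell(g;x)-\ell_0(x)}{\Delta}.$$
The right side is nonnegative, so it also bounds the contribution of the empty list. Take expectations and the infimum over $g$.

For part 2, every term of $\Gamma_{\mathbf z}(g^\star;x)$ is nonnegative, so $\Lambda_\gamma(g^\star;x)\le1$. If $m^+(x)\le K$ and $\mathbf z$ meets $R^-(x)$, it does so within its first $K+1$ positions. Then $\Gamma_{\mathbf z}(g^\star;x)\ge2Bc_{K+1}$. Thus $\Lambda_{2Bc_{K+1}}(g^\star;x)=0$ whenever $m^+(x)\le K$. ∎

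### 3.2 The optimal rate

Assume the hypotheses of Theorem 7, and put
$$D=\big\lceil\kappa/B^2+\log(6/\delta)\big\rceil .$$
The learner has two stages. The first discards all but $O(K)$ members of a typical orbit. The second ranks the survivors.

Both stages use the following two-sided version of an argument of Aden-Ali et al. (2023). Let $\xi_1,\dots,\xi_{2n}$ be i.i.d. on a countable set, and let $\xi$ be a fresh copy. Write $S_m$ for the multiset of the first $m$ of them, and $S_m^{-i}$ for $S_m$ with $\xi_i$ removed. For a function $h(S;\xi)$ define
$$\operatorname{Risk}(h)=\sum_{m=n+1}^{2n}\mathbb E_\xi\,h(S_{m-1};\xi),\qquad
\operatorname{Loo}(h)=\sum_{m=n+1}^{2n}\frac1m\sum_{i=1}^mh(S_m^{-i};\xi_i).$$

**Lemma 12 (Leave-one-out comparison).** If $0\le h\le H$, each of the following holds with probability at least $1-2e^{-D}$:
$$\operatorname{Risk}(h)\le4\operatorname{Loo}(h)+4HD,\qquad\operatorname{Loo}(h)\le4\operatorname{Risk}(h)+4HD .$$

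**Lemma 13 (Orbit filtering).** From $2n_1$ positives one can construct $A\subseteq\Sigma^*$ such that, with probability at least $1-2e^{-D}$,
$$\Pr_x\big[x\notin A\ \text{ or }\ |R(x)\cap A|>9K\big]\le120D/n_1 .$$

For the second stage, fix $A$, assume $K\ge1$, and put $k=9K$. Let $R_A(x)=R(x)\cap A$ when this set has at most $k$ elements, and $R_A(x)=\emptyset$ otherwise. Pad $R_A(x)$ to length $k$ with copies of $x$.

Turn each fresh positive $x$ into a *record* $\xi=(x,\nu,y)$, where $\nu$ is an independent fair bit. If $\nu=0$, set $y=x$. If $\nu=1$, let $y$ be a uniform entry of the padded sequence.

**The weight-transfer procedure.** A positive refutes some hypotheses. The procedure gives a fraction of their weight to the hypotheses that reject a perturbation. The target is never refuted, and it gains weight whenever the perturbation is out of the language.

The input is a parameter $\beta\in(0,1]$ and any ordered sequence of triples $(x_t,\nu_t,y_t)_{t\le m}$. Say that $V\subseteq\mathcal H$ *shatters* $I\subseteq[m]$ if every vector in $\{-B,B\}^I$ equals $(g(y_i))_{i\in I}$ for some $g\in V$. Let $\operatorname{sh}(V)$ count the shattered sets. Thus $\operatorname{sh}(\emptyset)=0$, and $\operatorname{sh}(V)\ge1$ for nonempty $V$. With $V^{t,\pm}=\{g\in V:g(y_t)=\pm B\}$, we have
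$$\operatorname{sh}(V)\ge\operatorname{sh}(V^{t,+})+\operatorname{sh}(V^{t,-}).\tag{3}$$
Indeed, a set $I$ shattered by either part omits $t$ and is shattered by $V$. If both parts shatter it, then $V$ also shatters $I\cup\{t\}$. This is the counting argument of Pajor (1985), used for partial concepts by Alon et al. (2021).

The procedure maintains a finite family of weighted subclasses $(V,\omega)$, starting from $(\mathcal H,1)$. Let $\Phi_t=\sum\omega\operatorname{sh}(V)$ after step $t$. Step $t$ has three parts.

1. Set $W_t=\Phi_{t-1}^{-1}\sum\omega\operatorname{sh}(V^{t,-})\in[0,1]$, with $W_t=0$ if $\Phi_{t-1}=0$.
2. For each string $z$, let $w_t(z)$ be the value of $W_t$ obtained by overwriting $y_t$ with $z$ and running the procedure from the start. In particular $w_t(y_t)=W_t$.
3. If $\nu_t=0$, replace each $(V,\omega)$ by $(V^{t,+},\omega)$. If $\nu_t=1$, keep each $(V,\omega)$ and add $(V^{t,-},\rho_t\omega)$, where
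$$\rho_t=\frac1{32}\cdot\frac{w_t(x_t)+\beta}{w_t(y_t)+\beta}.$$

This is a definition by induction on $t$, for all input sequences simultaneously. The same induction shows that $W_t$ depends only on $(x_u,\nu_u)_{u<t}$ and $y_1,\dots,y_m$. Consequently, **the function $w_t$ does not depend on the $t$-th triple**. This is the purpose of the bit $\nu_t$: each record contributes only one string to the shattering count, and that string is overwritten when $w_t$ is evaluated.

**Lemma 14 (Weight transfer).** For every sequence of $m\ge D$ records generated from support points,
$$\sum_{t=1}^m\Big(\mathbf 1[y_t\notin L]\log(1+\rho_t)+(1-\nu_t)\,w_t(x_t)\Big)\le D\log\frac{em}{D}+\frac1{32}\sum_{t=1}^m\nu_t\big(w_t(x_t)+\beta\big).$$

*Proof.* If $\mathcal H$ shatters $I$, then (2) gives $B|I|\le\sqrt{\kappa|I|}$, so $|I|\le D$. Hence $\Phi_0\le(em/D)^D$.

Consider the total weight of the subclasses containing $g^\star$. It starts at $1$. It is unchanged when $\nu_t=0$, since then $g^\star(y_t)=B$, and it cannot decrease when $\nu_t=1$. If $y_t\notin L$, then $\nu_t=1$ and $g^\star(y_t)=-B$, so this weight is multiplied by $1+\rho_t$. Therefore all $\Phi_t$ are positive, and
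$$\Phi_m\ge\prod_{t:\,y_t\notin L}(1+\rho_t).$$

If $\nu_t=0$, then $W_t=w_t(x_t)$, and (3) gives $\Phi_t\le\Phi_{t-1}(1-w_t(x_t))$. If $\nu_t=1$, then
$$\Phi_t=\Phi_{t-1}(1+\rho_tW_t)\le\Phi_{t-1}\Big(1+\frac{w_t(x_t)+\beta}{32}\Big).$$
Take logarithms, use $\log(1+u)\le u$, and sum over $t$. ∎

The first term in Lemma 14 is a logistic contrastive loss for the score $-\log(w_t+\beta)$. It is charged only on out-of-language perturbations, although the procedure is never told which these are. Its convexity lets us average the scores into a single scorer.

*Proof of Theorem 7.* Apply Lemma 13 with $n_1=\lceil240D/\varepsilon\rceil$, so that its exceptional set has mass at most $\varepsilon/2$. If $K=0$, the scorer $\mathbf 1_A$ suffices.

Let $K\ge1$ and condition on $A$. Draw $2n$ fresh records, where $n\ge D$. Set $\beta=D/n$ and $H=\log(en/D)$.

*Step 1 (symmetrization).* Given a multiset $S$ of $m-1$ records, order it uniformly at random, insert a vacant position $t$ uniform in $[m]$, and form $w=w_t$. This is well defined because $w_t$ ignores the $t$-th triple. Write $\mathbb E_{w\sim S}$ for the average over these choices, and put $s_w=-\log(w+\beta)$. For a record $\xi=(x,\nu,y)$ define
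$$h_1(S;\xi)=\mathbb E_{w\sim S}\Big[\mathbf 1[y\notin L]\log\Big(1+\tfrac1{32}e^{s_w(y)-s_w(x)}\Big)+(1-\nu)\,w(x)\Big],$$
$$h_2(S;\xi)=\mathbb E_{w\sim S}\big[\nu\,w(x)\big].$$
The two terms of $h_1$ are never both nonzero, and the first is at most $\log(1+1/(16\beta))\le H$. So $0\le h_1\le H$ and $0\le h_2\le1$. Since $\nu$ is fair and independent of $x$, we also have $\operatorname{Risk}(h_2)\le\operatorname{Risk}(h_1)$.

*Step 2 (the risk bound).* Average Lemma 14 over all orderings of $S_m$. Each record then has a uniform position, and the other records have an independent uniform order. Divide by $m$ and sum over $n<m\le2n$. Since $(D/m)\log(em/D)$ decreases for $m\ge D$, we obtain
$$\operatorname{Loo}(h_1)\le DH+\tfrac1{32}D+\tfrac1{32}\operatorname{Loo}(h_2).$$
Apply the first inequality of Lemma 12 to $h_1$ and the second to $h_2$. With probability at least $1-4e^{-D}$,
$$\operatorname{Risk}(h_1)\le8DH+\tfrac18D+\tfrac18\big(4\operatorname{Risk}(h_2)+4D\big)\le9DH+\tfrac12\operatorname{Risk}(h_1).$$
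Hence $\operatorname{Risk}(h_1)\le18DH$.

*Step 3 (one scorer).* Let
$$\bar s=\frac1n\sum_{m=n+1}^{2n}\mathbb E_{w\sim S_{m-1}}\,s_w .$$
Its construction does not use $L$. By convexity of $u\mapsto\log(1+e^u/32)$,
$$\mathbb E_\xi\Big[\mathbf 1[y\notin L]\log\Big(1+\tfrac1{32}e^{\bar s(y)-\bar s(x)}\Big)\Big]\le\frac{18DH}{n}.$$
Suppose some $z\in R_A(x)\setminus L$ has $\bar s(z)\ge\bar s(x)$. Given $x$, the event $y=z$ has probability $1/(2k)$, and on it the loss is at least $\log(33/32)\ge1/33$. Therefore
$$\Pr_x\big[\exists z\in R_A(x)\setminus L:\ \bar s(z)\ge\bar s(x)\big]\le\frac{1188\,kD\log(en/D)}{n}.\tag{4}$$
This is at most $\varepsilon/2$ for $n=\lceil CKD\varepsilon^{-1}\log((K+1)/\varepsilon)\rceil$.

Output $\hat s=\bar s$ on $A$ and $\hat s=-1$ off $A$. Since $\bar s\ge-\log2$, every string in $A$ outranks every string outside it. A misranked $x$ must therefore lie in the exceptional set of Lemma 13 or in the event of (4). The total failure probability is at most $6e^{-D}\le\delta$. ∎

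## 4 What Cannot Be Improved

**Theorem 15 (Matching lower bound).** There are absolute constants $c,C_0>0$ with the following property. Let $K\ge0$ be an integer, $\kappa\ge C_0B^2$ and $0<\varepsilon\le1/800$. There are a finite alphabet, a substitution operator, a class of capacity $\kappa$, and a finite family of pairs $(L,p_d)$ such that:

1. Every pair is saturatedly realizable, with $R^-(x)\ne\emptyset$ and $m^+(x)\le K$ on the support.
2. Any learner achieving $\operatorname{mis}\le\varepsilon$ with probability at least $0.999$ on every pair needs
$$n\ge c\,\frac{\kappa}{B^2\varepsilon}\Big(1+K\log\frac{K+1}{\varepsilon}\Big).$$

The learner may be randomized and may output any scorer.

*Proof.* Fix a prime $q$ and integers $r,h\ge1$, to be chosen below.

*Step 1 (construction).* The alphabet has two address symbols and the $q+1$ *letters* $\mathbb F_q\cup\{\bot\}$. The operator replaces one occurrence of a letter by a different letter.

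Take $r$ complete $q^2$-ary trees with $h$ levels. Each has $T_h=\sum_{j<h}q^{2j}$ nodes. Index the children of a node by the affine maps $\mathbb F_q\to\mathbb F_q$. A parameter $\theta$ assigns an affine map $\theta_v$ to every node $v$. The roots are *active*, and the child indexed by $\theta_v$ of an active nonleaf $v$ is active. Exactly $rh$ nodes are active.

Give each pair $(v,i)$, with $i\in\mathbb F_q$, its own address. Write $\langle v,i,a\rangle$ for that address followed by the letter $a$. Let $x_0$ be an unused address followed by a letter. Define
$$L_\theta=\{x_0\}\cup\Big(\{\langle v,i,a\rangle:a\in\mathbb F_q\}\setminus\{\langle v,i,\theta_v(i)\rangle:v\text{ active}\}\Big).$$
Put $\pi=800\varepsilon T_h/h$. Our choices will ensure $\pi\le1$. The distribution $p_\theta$ gives mass $1-\pi$ to $x_0$. It spreads mass $\pi$ uniformly over the strings $\langle v,i,a\rangle$ with $a\in\mathbb F_q\setminus\{\theta_v(i)\}$, at all nodes, active or not.

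Let $\mathcal H$ consist of the scorers equal to $B$ on some $L_\theta$ and to $-B$ elsewhere. Saturated realizability holds, and every support point has an out-of-language perturbation. Orbits have at most $q-1$ collisions, and at most $q-2$ when $h=1$.

*Step 2 (capacity).* Consider a shattered set of strings from one tree. Some $L_\theta$ excludes them all, so their nodes lie on one branch. Excluding a string at a deeper node fixes the maps at its ancestors, and hence the labels there. So all the strings belong to one node. Excluding two of them determines the affine map at that node, and hence the label of any third.

Thus $\mathcal H$ has VC dimension at most $2r$. For a $\{\pm1\}$-valued class of VC dimension $d$, the expected Rademacher supremum on $N$ points is at most $C\sqrt{dN}$, by chaining with the packing bound of Haussler (1995). So $\mathcal H$ has capacity $C_0B^2r$ for an absolute constant $C_0$. Take $r=\lfloor\kappa/(C_0B^2)\rfloor$.

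*Step 3 (error at one node).* Draw the maps $\theta_v$ independently and uniformly. For a scorer $s$, let $E_v$ be the fraction of pairs $(i,a)\in\mathbb F_q^2$ with $a\ne\theta_v(i)$ for which
$$s\langle v,i,\theta_v(i)\rangle\ge s\langle v,i,a\rangle .$$
For fixed $s$, this is an average of $q$ variables indexed by $i$. Each lies in $[0,1]$ and has mean at least $\frac12$. They are pairwise independent, because the values $\theta_v(i)$ are. Hence $\operatorname{Var}E_v\le1/(4q)$, and Cantelli's inequality gives
$$\Pr[E_v\le\tfrac14]\le\frac4{4+q}\le q^{-1/2}.\tag{5}$$

Now let $s$ be the learner's output, and suppose
$$n\le\frac{rT_h(q-1)\log q}{3\pi}=\frac{rh(q-1)\log q}{2400\,\varepsilon}.\tag{6}$$
Condition on all maps except $\theta_v$. This determines whether $v$ is active. Let $\bar p$ be the average of $p_\theta$ over $\theta_v$. Then
$$\operatorname{KL}(p_\theta^{\,n}\,\|\,\bar p^{\,n})=\frac{n\pi}{rT_h}\log\frac q{q-1}\le\tfrac13\log q .$$
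If the sample came from $\bar p$, the output would be independent of $\theta_v$, and (5) would apply. Let $\alpha$ be the true conditional probability that $E_v\le\frac14$. Data processing gives
$$\tfrac\alpha2\log q-\operatorname{Ent}(\alpha)\le\tfrac13\log q ,$$
where $\operatorname{Ent}$ is the binary entropy. Since $\operatorname{Ent}(0.99)<0.057$ and $q\ge2$, this forces $\alpha<0.99$. The conditional mean of $E_v$ is therefore at least $1/400$.

*Step 4 (total error).* Let $Y\in[0,1]$ be the average of $E_v$ over the active nodes. Then $\mathbb EY\ge1/400$, so $\Pr[Y>1/800]\ge1/800$. Moreover,
$$\operatorname{mis}(s)\ge\frac{\pi h}{T_h}\,Y=800\,\varepsilon Y .$$
Under (6), the learner thus fails with probability greater than $0.001$ for some $\theta$.

For $K=0$, take $q=2$ and $h=1$. For $K\ge1$, Bertrand's postulate gives a prime with $(K+1)/2<q\le K+1$, so that $K/2\le q-1\le K$. Let $h$ be the largest integer with $800\varepsilon T_h\le1$. Since $T_{h+1}\le2q^{2h}$,
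$$\frac{K+1}{\varepsilon}<3200\,q^{2h+1}\le q^{15h}.$$
In both cases, substitution into (6) proves the claim. ∎

The next proposition explains why the learner must change, and why some condition on the scores of collisions is needed.

**Proposition 16 (Two obstructions).** Both statements hold with $M=2$, at most one collision per orbit, and $\kappa=B^2$.

1. There are two saturatedly realizable targets such that, for every $n$, any learner with output in $\mathcal H$ has $\operatorname{mis}=1$ with probability at least $\frac12$ on one of them.
2. For every $n$ there is a family of problems, each admitting $g\in\mathcal H$ with $g(x)\ge g(z)+B$ for all support points $x$ and all $z\in R^-(x)$, on which every learner has worst-case expected misranking probability at least $\frac18$.

*Proof.* Use substitution on the letters $a,b,\bot$. Any two scorers bounded by $B$ form a class of capacity $B^2$.

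For part 1, concentrate $p_d$ on the string $a$. Take the targets $\{a,b\}$ and $\{a,\bot\}$, and let $\mathcal H$ consist of their $\pm B$ membership scorers. The data are identical under both targets, and each scorer has misranking probability $1$ on the other target.

For part 2, take $2n$ addresses $i$. For each, place one of $ia,ib$ in the support, independently and uniformly, and let $p_d$ be uniform on the support. Independently choose $u\in\{a,b\}$ uniformly. Let $L$ consist of the support and all strings $iu$. Let $\mathcal H=\{g_a,g_b\}$, where $g_u$ is $B$ on strings ending in $u$, is $-B$ on strings ending in $\bot$, and is $0$ otherwise. Then $g_u$ has the stated margin.

At least half the addresses are unobserved. At such an address, the learner fails to rank the support string above its $a/b$ partner with probability at least $\frac12$. Independently, the partner lies outside $L$ with probability $\frac12$. ∎

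By part 1, no refinement of the analysis can remove the collision term for the InfoNCE maximizer over $\mathcal H$.

## 5 A Worked Instance

Let $L\subseteq\{a,b\}^*$ consist of the strings with no factor $bb$, and let $R$ flip one symbol. Suppose support strings have length at most $T$. Sengupta (2026, Appendix B) gives a class of clipped bigram scorers with capacity $5B^2(T+1)^2$. It contains the scorer equal to $B$ on $L$ and $-B$ elsewhere. He shows that, for this operator and suitable $p_d$, his bound is vacuous at every sample size.

Theorem 7 applies with $K=T$. For every such input distribution and every $B>0$, it gives misranking probability at most $\varepsilon$ from
$$O\!\left(\frac{T\big(T^2+\log(2/\delta)\big)}{\varepsilon}\log\frac{T+1}{\varepsilon}\right)$$
positives. The operator no longer has to be designed so that its outputs leave the target.

## 6 Related Work

**Contrastive generalization.** Arora et al. (2019) identified a collision penalty in a latent-class model. Chuang et al. (2020) correct for false negatives using a class prior. Lei et al. (2023) bound the contrastive loss with logarithmic dependence on the number of negatives, and obtain fast rates when that loss is small. Their covering argument is used in Lemma 10. Inserting such bounds into the original calibration leaves $a_{\mathcal H}$ unchanged.

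**Robust learning and bagging.** Montasser (2026) and Hanneke and Shaeiri (2026) obtain rates independent of the perturbation set when labels on that set are known. Lemma 13 applies the binomial bagging of Hanneke and Shaeiri, with the Rademacher analysis that they outline, while allowing $K$ exceptions per orbit.

**Learning without observing errors.** Joshi et al. (2025) increase the weight of hypotheses under which the learner's answer would have been wrong. Kleinberg et al. (2026) apply this idea to language generation and give a tree-based lower bound. Hanneke et al. (2026) combine related weighting schemes with leave-one-out arguments. Lemma 14 builds on the idea of Joshi et al. Those works seek a correct answer, whereas here one scorer must order all orbits. The ratio $\rho_t$ produces a convex ranking loss, and the shattering count handles scorers that are unconstrained on collisions. Lee et al. (2025) study the related problem of classification from positives and a reference distribution, under a smoothness assumption that we do not make.

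**Stationarity.** The halving schedule in Lemma 10 is in the spirit of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Deriving a guarantee from the absence of an improving direction is familiar from boosting and multicalibration (Hébert-Johnson et al., 2018).

## 7 Open Problems

Three questions remain. First, Theorem 15 fixes the confidence, so the factor multiplying $\log(1/\delta)$ in Theorem 7 may be improvable. Second, our two upper bounds use different learners, and we do not know whether one learner attains both without knowing $K$. Third, the weight-transfer procedure takes at least exponential time as written. An efficient learner with the same rate for subregular classes would be of interest.

## 8 Conclusion

Orbit purity is unnecessary for conditional identification from positive data. Under saturated realizability, collisions multiply the optimal sample complexity by a factor of order $1+K\log((K+1)/\varepsilon)$, and out-of-language perturbations add no cost however numerous they are. Without realizability, a convex combination of scorers retains the original error bound with a gap that is never larger.

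## Appendix A: Deferred Proofs

*Proof of Lemma 10.* Put $N=\lfloor n/J\rfloor\ge n/(2J)$. Condition on the blocks before block $j$. For $f\in\operatorname{conv}\mathcal H$, set
$$\psi_f(x)=\frac{\phi(s_{j-1}+\tau_jf;x)-\phi(s_{j-1};x)}{\tau_j}.$$
Because $\sum_ic_i=1$, we have $|\psi_f|\le2B$ and
$$|\psi_f(x)-\psi_{f'}(x)|\le2\max_{z\in\{x\}\cup R(x)}|f(z)-f'(z)| .$$

We use the following covering bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let a class of $[-B,B]$-valued functions on $Q$ points have fat-shattering dimension $v$ at margin $t/4$, where $0<t\le B$. Then it has a sup-norm $t$-cover of logarithmic size at most $C(1+v)\log^2(2QB/t)$.

Block $j$ and its orbits contain at most $N(M+1)$ strings. On these, (2) gives $vt/4\le\sqrt{\kappa v}$, so $v\le16\kappa/t^2$. Dudley's entropy integral, truncated at $B/\sqrt N$, bounds the normalized Rademacher complexity of $\{\psi_f\}$ by
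$$\frac{CB}{\sqrt N}+\frac C{\sqrt N}\int_{B/\sqrt N}^{B}\frac{\sqrt{\kappa+B^2}}{t}\,\log\frac{2N(M+1)B}{t}\,dt
\le C\log n\,\log\big(n(M+1)\big)\sqrt{\frac{\kappa+B^2}{N}} .$$
Apply symmetrization, the bounded-differences inequality, and a union bound over the $J$ blocks. With probability at least $1-\delta$, for every $j$,
$$F(s_j)\le\inf_fF(s_{j-1}+\tau_jf)+\tau_j\eta,\qquad
\eta=C\log n\,\log\big(n(M+1)\big)\sqrt{\frac{\kappa+B^2\log(2/\delta)}{N}} .\tag{7}$$

Put $\mu_j=\inf_fF(s_j+\tau_jf)$ and $G_j=(F(s_j)-\mu_j)/\tau_j$. Since
$$s_j+\tau_jf=s_{j-1}+\tau_{j-1}\,\frac{f_j+f}{2},$$
we have $\mu_j\ge\mu_{j-1}$. Also $s_{j-1}+\tau_jf$ is the midpoint of $s_{j-1}$ and $s_{j-1}+\tau_{j-1}f$. By convexity and (7),
$$F(s_j)\le\tfrac12\big(F(s_{j-1})+\mu_{j-1}\big)+\tau_j\eta .$$
Subtracting $\mu_j$ and dividing by $\tau_j$ gives $G_j\le G_{j-1}+\eta$. Finally $G_0\le1/\tau_0\le4B/n$, so $G_J\le4B/n+J\eta\le\zeta$. Since $\tau_J=\tau$, this is the claim. ∎

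*Proof of Lemma 12.* Rescale so that $H=1$. A variable $Y\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{Y}\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$. Apply these bounds conditionally along an adapted sequence $Y_m$ with conditional means $\mu_m$. By Markov's inequality, each of
$$\sum Y_m\le2\sum\mu_m+D,\qquad\sum\mu_m\le2\sum Y_m+2D\tag{8}$$
holds with probability at least $1-e^{-D}$.

Take $Y_m=h(S_{m-1};\xi_m)$ for $n<m\le2n$. In forward time, the conditional means sum to $\operatorname{Risk}(h)$.

In backward time, let $\mathcal G_m$ be generated by the multiset $S_m$ and by $\xi_{m+1},\dots,\xi_{2n}$. Then $\mathcal G_{m-1}\supseteq\mathcal G_m$, and $Y_m$ is $\mathcal G_{m-1}$-measurable. Exchangeability gives $\mathbb E[Y_m\mid\mathcal G_m]=\frac1m\sum_ih(S_m^{-i};\xi_i)$. These means sum to $\operatorname{Loo}(h)$.

Combine the first inequality of (8) in one direction with the second in the other. ∎

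*Proof of Lemma 13.* Say that $g$ *fits* $x$ if $g(x)=B$ and $g=-B$ on all but at most $K$ members of $R(x)$. For each finite multiset $T$, fix a scorer $g_T\in\mathcal H$ fitting all its members, whenever one exists. For multisets of support points one exists, since $g^\star$ qualifies.

For a sample $S$, let $u_S$ be the average of $g_T$ over its $2^{|S|}$ subsamples, and put $A_S=\{z:u_S(z)>B/3\}$. Say that $A_S$ *fails* at $x$ if $x\notin A_S$ or $|R(x)\cap A_S|>3K$.

Fix $S=(x_1,\dots,x_m)$ in the support. Draw uniform signs $\sigma_i$, and let $T$ consist of the $x_i$ with $\sigma_i=1$. Put
$$u_i=\mathbb E[g_T\mid\sigma_i=-1]=u_{S^{-i}},\qquad v_i=\mathbb E[g_T\mid\sigma_i=1].$$
Then $v_i(x_i)=B$ and $\sum_{z\in R(x_i)}(v_i(z)+B)\le2BK$, with nonnegative summands.

Suppose $|u_i-v_i|<2B/3$ on $\{x_i\}\cup R(x_i)$. Then $x_i\in A_{S^{-i}}$. Every $z\in R(x_i)\cap A_{S^{-i}}$ has $v_i(z)+B>2B/3$, so there are at most $3K$ such strings. Thus $A_{S^{-i}}$ does not fail at $x_i$.

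Let $I$ be the set of indices at which it does fail. For each $i\in I$ there are $z_i\in\{x_i\}\cup R(x_i)$ and a sign $\chi_i$ with $\chi_i(v_i-u_i)(z_i)\ge2B/3$. Neither depends on $\sigma$. Since $\mathbb E[\sigma_ig_T(z_i)]=(v_i-u_i)(z_i)/2$, inequality (2) yields
$$\frac{B|I|}{3}\le\mathbb E\sum_{i\in I}\chi_i\sigma_i\,g_T(z_i)\le\sqrt{\kappa|I|}.$$
Hence $|I|\le9D$.

Apply Lemma 12, with $n=n_1$, to the failure indicator $h$. We have $\operatorname{Loo}(h)\le9D$, so $\operatorname{Risk}(h)\le40D$ with probability at least $1-2e^{-D}$.

Let $A$ consist of the strings lying in at least two thirds of the $n_1$ sets $A_{S_{m-1}}$, for $n_1<m\le2n_1$. By Markov's inequality, outside a set of $x$ of mass at most $120D/n_1$, at most one third of these sets fail at $x$. For such $x$ we have $x\in A$. Each $z\in R(x)\cap A$ lies in at least $n_1/3$ nonfailing sets, and each nonfailing set contains at most $3K$ members of $R(x)$. Counting incidences gives $|R(x)\cap A|\le9K$. ∎
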